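\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{nicefrac}

\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\sneg}{{\sim}}
\newcommand{\inc}{{\bullet}}
\newcommand{\con}{{\circ}}
\newcommand{\hK}{\hat{K}}
\newcommand{\lang}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Completeness without Translation\\ in Dynamic Paraconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ongaratto and van Ditmarsch extend the paraconsistent logic LFI1 with action models (AMLFI1) and with factual change (UMLFI1). Their main result is that these logics are sound, strongly complete, compact, and decidable. We give a simpler, self-contained proof, which needs no translation into the static language, no complexity measure, and no completeness or decidability theorem for the static logics. We label worlds with valuations that designate all theorems, and observe that the update of a suitably labelled model inherits a labelling. One induction on subformulas then yields both strong completeness and the finite model property. Over S5 and KB4 the axioms are those of the original paper. Over K we add the axiom $\hK_i\bot\imp\bot$, and show that the system is incomplete without it.
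\end{abstract}

\section{Introduction}\label{introduction}

Must a dynamic logic be made static before it can be proved complete? Since the work of Plaza \cite{plaza} and of Baltag, Moss, and Solecki \cite{bms}, the usual practice has been to rewrite every formula until its dynamic modalities are gone, and then to appeal to a theorem about the remaining language. Yet the axioms that drive this rewriting also have a direct reading. They say how a complete description of a world before an action determines a complete description of that world after it. We build our proof on this reading.

The setting is LFI1 \cite{cma,cc}, a three-valued logic in which a contradiction does not entail everything and in which inconsistency can be expressed by a connective. Modal extensions of such logics were developed by Bueno-Soler \cite{bueno}, and paraconsistent updates were studied by Girard and Tanaka \cite{gt} and by Santos \cite{santos}, among others. Recently, Ongaratto and van Ditmarsch \cite{ovd} added action models to epistemic LFI1, as well as postconditions in the style of \cite{dk}, so that contradictions can be acquired and later resolved. Their proof follows the pattern of \cite{dhk}. It defines a translation and a numerical complexity measure, checks that each reduction lowers the measure, and shows that formulas are provably equivalent to their translations. Completeness, compactness, and decidability are then transferred from the static logic, and strong completeness is obtained from weak completeness and compactness.

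For classical dynamic logics, some of this work is known to be avoidable. The shortest method we know eliminates modalities from the inside out; see \cite[Appendix B]{bs} and, for a recent formalization, \cite{hol}. It needs no measure. It does need one induction to push a modality through a static formula and another to eliminate all modalities, and it rests on static completeness, whose truth lemma is a third. A direct truth lemma with announcements is proved in \cite{bd}, again with a complexity measure. Closest to our approach are Wang and Cao \cite{wc} and Wang and Aucher \cite{wa}, who avoid reduction altogether. Working with different axioms, they treat actions as transitions in a canonical model for an auxiliary semantics, and then show that this semantics agrees with the intended one.

\paragraph*{Contributions.}
We prove that AMLFI1, UMLFI1, and the public announcement logic PALFI1 are sound, strongly complete, compact, and decidable. As in \cite{ovd}, there are finitely many agents, update models are finite, and consequence is local. Over S5 and KB4 we use the systems of \cite{ovd} unchanged. Over K, a case which \cite{ovd} treats by analogy, completeness is false for the axioms printed there (Example~\ref{needK0}). We prove it after adding one axiom.

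The idea is to state the truth lemma for \emph{all} models whose worlds are suitably labelled with maximal theories, instead of for the canonical model alone. An update leads out of the canonical model, but it does not lead out of this class. The induction hypothesis therefore applies to the updated model, and a dynamic modality becomes one more case of an ordinary induction on subformulas (Lemma~\ref{truth}). This single induction replaces the three of the inside-out method, and there is no translation or auxiliary semantics to justify. Each formula puts only finitely many demands on the labelling, so the same lemma also gives decidability.

Several ingredients are borrowed. The reduction axioms are those of \cite{ovd}, and the update of a theory in Lemma~\ref{update} is a three-valued version of the canonical transition of \cite{wc,wa}. Lemma~\ref{lindenbaum} is the usual Lindenbaum argument for LFI1 \cite{cc}. The canonical relation and the filtration are standard \cite{brv}, also for many values \cite{kk}. The sets of Definition~\ref{demands} resemble the relativized subformulas of Lutz \cite{lutz}. What we add is the truth lemma in this form and its use for both purposes. All the ingredients are proved below.

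\paragraph*{Overview of the paper.}
Section~\ref{static} fixes the language and proves two facts about LFI1 and its modal axioms. Section~\ref{dynamic} proves the main result, with and without factual change. Section~\ref{announcements} specializes it to public announcements, and Section~\ref{conclusion} concludes.

\section{LFI1 and its modal extensions}\label{static}

\subsection{Preliminaries}

Fix a countable set $P$ of atoms and a finite set $N$ of agents. Fix also a \emph{base}, which is one of K, KB4, and S5. A binary relation is \emph{admissible} for K always, for KB4 if it is symmetric and transitive, and for S5 if it is an equivalence relation. Admissibility is preserved under products and under restriction to subsets.

\begin{definition}[Language]\label{language}
The formulas of $\lang$ are given by
\[\alpha ::= p \mid \neg\alpha \mid \inc\alpha \mid (\alpha\land\alpha) \mid K_i\alpha \mid [U,e]\alpha,\]
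where $p\in P$, $i\in N$, $U=\langle E,\{\sim_i\}_{i\in N},\pre,\post\rangle$ is an \emph{update model}, and $e\in E$. Here $E$ is a finite set of actions and each $\sim_i$ is an admissible relation on $E$. For each $f\in E$, $\pre(f)$ is a formula and $\post(f)$ maps a finite set of atoms to formulas. These finitely many formulas are the \emph{components} of $U$. They are constructed before $[U,e]\alpha$ and count among its subformulas. For an atom $p$ outside the domain of $\post(f)$, we put $\post(f)(p)=p$.
\end{definition}

This is the language of UMLFI1. For AMLFI1, we allow only update models in which every $\post(f)$ is the empty map. For PALFI1, we further require a single action, related to itself for every agent. No argument below introduces a new update model, so $\lang$ may be any of these three languages.

\begin{definition}[Derivability]
The \emph{theorems} of a proof system form the least set that contains its axioms and is closed under its rules. We write $\Gamma\vdash\alpha$ if $\alpha$ can be obtained from theorems and members of $\Gamma$ by modus ponens alone.
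\end{definition}

Throughout, $\vdash$ refers to the system on $\lang$ given by Definitions~\ref{lfi1}, \ref{modal}, and~\ref{reduction}. The last of these plays no part in the present section.

\subsection{The propositional logic LFI1}

The truth values are $0<\half<1$, and the nonzero values are \emph{designated}. The \emph{truth tables} are as follows: $\neg x=1-x$; $x\land y=\min\{x,y\}$; and $\inc x$ is $1$ if $x=\half$ and $0$ otherwise. With a fixed atom $p_0$, we abbreviate
\[
\begin{array}{l@{\qquad}l}
\con\alpha := \neg\inc\alpha & \alpha\lor\beta := \neg(\neg\alpha\land\neg\beta)\\
\sneg\alpha := \neg\alpha\land\con\alpha & \alpha\imp\beta := \sneg\alpha\lor\beta\\
\bot := p_0\land\neg p_0\land\con p_0 & \alpha\eq\beta := (\alpha\imp\beta)\land(\beta\imp\alpha)\\
\hK_i\alpha := \neg K_i\neg\alpha & \alpha\equiv\beta := (\alpha\eq\beta)\land(\neg\alpha\eq\neg\beta).
\end{array}
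\]
The minimum of the empty set is $1$, and the empty conjunction is $\neg\bot$. The following consequences of the tables will be used without comment:
\begin{itemize}
\item $\bot$ has value $0$, and $\sneg x$ is $1$ if $x=0$ and $0$ otherwise;
\item $x\imp y$ is $1$ if $x=0$ and $y$ otherwise;
\item $x\equiv y$ is designated iff $x=y$.
\end{itemize}

\begin{definition}\label{lfi1}
The rule of LFI1 is modus ponens (MP), and its axioms are:
\[
\begin{array}{ll@{\qquad}ll}
A1 & \alpha\imp(\beta\imp\alpha) & A9 & \alpha\lor(\alpha\imp\beta)\\
A2 & (\alpha\imp(\beta\imp\gamma))\imp((\alpha\imp\beta)\imp(\alpha\imp\gamma)) & A10 & \alpha\lor\neg\alpha\\
A3 & \alpha\imp(\beta\imp(\alpha\land\beta)) & A11 & \con\alpha\imp(\alpha\imp(\neg\alpha\imp\beta))\\
A4 & (\alpha\land\beta)\imp\alpha & A12 & \inc\alpha\imp(\alpha\land\neg\alpha)\\
A5 & (\alpha\land\beta)\imp\beta & A13 & \neg\neg\alpha\eq\alpha\\
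A6 & \alpha\imp(\alpha\lor\beta) & A14 & \neg(\alpha\lor\beta)\eq(\neg\alpha\land\neg\beta)\\
A7 & \beta\imp(\alpha\lor\beta) & A15 & \neg(\alpha\land\beta)\eq(\neg\alpha\lor\neg\beta)\\
A8 & (\alpha\imp\gamma)\imp((\beta\imp\gamma)\imp((\alpha\lor\beta)\imp\gamma)) & A16 & \neg(\alpha\imp\beta)\eq(\alpha\land\neg\beta)
\end{array}
\]
\end{definition}

It is convenient to present maximal theories as three-valued functions.

\begin{definition}[Label]
A \emph{label} is a function $v:\lang\to\{0,\half,1\}$ that obeys the truth tables for $\neg,\inc,\land$ and designates every theorem.
\end{definition}

\begin{lemma}\label{lindenbaum}
$\Gamma\vdash\alpha$ iff every label that designates all of $\Gamma$ designates $\alpha$.
\end{lemma}

\begin{proof}
From left to right, MP preserves designation. Conversely, suppose $\Gamma\nvdash\alpha$, and take $\Delta\supseteq\Gamma$ maximal such that $\Delta\nvdash\alpha$. Axioms A1 and A2 give the deduction theorem, so $\Delta\vdash\beta\imp\alpha$ for every $\beta\notin\Delta$. Hence $\Delta$ is closed under $\vdash$. By A3--A8, it contains a conjunction iff it contains both conjuncts, and a disjunction iff it contains a disjunct. By A10 it contains $\beta$ or $\neg\beta$, so we may define
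\[v(\beta)=0 \text{ if } \beta\notin\Delta,\qquad v(\beta)=1 \text{ if } \neg\beta\notin\Delta,\qquad v(\beta)=\half \text{ otherwise}.\]
The table for $\neg$ holds by A13, and the table for $\land$ by A15. If $v(\beta)=\half$, then $\neg\inc\beta\notin\Delta$, since A11 would otherwise yield $\alpha$; thus $v(\inc\beta)=1$. If $v(\beta)\neq\half$, then $\inc\beta\notin\Delta$ by A12; thus $v(\inc\beta)=0$. So $v$ is a label, and it designates exactly the members of $\Delta$.
\end{proof}

\subsection{The modal axioms}

\begin{definition}\label{modal}
For every base we have the following axioms and rules:
\[
\begin{array}{ll@{\qquad}ll}
\mathrm{K} & K_i(\alpha\imp\beta)\imp(K_i\alpha\imp K_i\beta) & \mathrm{K}_3 & (\hK_i\alpha\imp K_i\beta)\imp K_i(\alpha\imp\beta)\\
\mathrm{K}_1 & K_i(\alpha\imp\beta)\imp(\hK_i\alpha\imp\hK_i\beta) & \mathrm{Nec} & \alpha\Rightarrow K_i\alpha\\
\mathrm{K}_2 & \hK_i(\alpha\lor\beta)\imp(\hK_i\alpha\lor\hK_i\beta) & \mathrm{RE} & \theta\equiv\gamma\Rightarrow\alpha\equiv\alpha(\theta/\gamma)
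\end{array}
\]
The base S5 adds $\mathrm{T},\mathrm{T}',4,4',5,5'$, the base KB4 adds $\mathrm{B},\mathrm{B}',4,4'$, and the base K adds $\mathrm{K}_0$:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\mathrm{T} & K_i\alpha\imp\alpha & \mathrm{T}' & \alpha\imp\hK_i\alpha\\
\mathrm{B} & \alpha\imp K_i\hK_i\alpha & \mathrm{B}' & \hK_iK_i\alpha\imp\alpha\\
4 & K_i\alpha\imp K_iK_i\alpha & 4' & \hK_i\hK_i\alpha\imp\hK_i\alpha\\
5 & \hK_i\alpha\imp K_i\hK_i\alpha & 5' & \hK_iK_i\alpha\imp K_i\alpha\\
\mathrm{K}_0 & \hK_i\bot\imp\bot
\end{array}
\]
\end{definition}

In RE, $\alpha(\theta/\gamma)$ is the result of replacing $\theta$ by $\gamma$ in $\alpha$. As in \cite{ovd}, the replacement does not enter the components of update models. We apply the rule only to obtain $K_i\theta\equiv K_i\gamma$ and $[U,e]\theta\equiv[U,e]\gamma$.

Axiom $\mathrm{K}_0$ is our only addition to \cite{ovd}, and it is a theorem over the other two bases. Indeed, $\mathrm{B}'$ is an axiom over KB4 and follows from $5'$ and T over S5. From the theorem $\bot\imp K_i\bot$, Nec and $\mathrm{K}_1$ give $\hK_i\bot\imp\hK_iK_i\bot$, and then $\mathrm{B}'$ gives $\mathrm{K}_0$.

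\begin{lemma}\label{canonical}
For labels $v,u$, let $vR_iu$ mean that $u$ designates $\beta$ whenever $v$ designates $K_i\beta$. Then $R_i$ is admissible, and for all $v$ and $\alpha$,
\[v(K_i\alpha)=\min\{u(\alpha): vR_iu\}.\]
\end{lemma}

\begin{proof}
Call $u$ a successor if $vR_iu$.

\textbf{(1)} \emph{$v$ designates $K_i\alpha$ iff every successor designates $\alpha$.} The set $\Delta=\{\beta: v(K_i\beta)\neq0\}$ contains the theorems by Nec and is closed under MP by K. So $\alpha\in\Delta$ iff $\Delta\vdash\alpha$. The successors are the labels that designate all of $\Delta$, so Lemma~\ref{lindenbaum} gives the claim.

\textbf{(2)} \emph{$v(\hK_i\alpha)=0$ iff no successor designates $\alpha$.} By (1), the right side says that $v$ designates $K_i(\alpha\imp\bot)$. This implies $v(\hK_i\alpha)=0$ by $\mathrm{K}_1$ and $\mathrm{K}_0$. The converse is $\mathrm{K}_3$ with $\beta=\bot$.

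Lemma~\ref{lindenbaum} gives $\vdash\alpha\equiv\neg\neg\alpha$, so $v(\hK_i\neg\alpha)=1-v(K_i\alpha)$ by RE. By (2), then, $v(K_i\alpha)=1$ iff every successor gives $\alpha$ the value $1$. Together with (1), this proves the equation.

Axiom T makes $R_i$ reflexive, and axiom 4 makes it transitive. Theorem $\mathrm{B}'$ makes it symmetric: if $vR_iu$ and $u$ designates $K_i\beta$, then $v$ designates $\hK_iK_i\beta$ by (2), and hence $\beta$.
\end{proof}

\section{The dynamic logics AMLFI1 and UMLFI1}\label{dynamic}

\subsection{Syntax and semantics}

\begin{definition}\label{reduction}
The proof system is completed by the \emph{reduction axioms}:
\[
\begin{array}{ll}
UM1 & [U,e]p\equiv(\pre(e)\imp\post(e)(p))\\
AM2 & [U,e]\neg\alpha\equiv(\pre(e)\imp\neg[U,e]\alpha)\\
AM3 & [U,e]\inc\alpha\equiv(\pre(e)\imp\inc[U,e]\alpha)\\
AM4 & [U,e](\alpha\land\beta)\equiv([U,e]\alpha\land[U,e]\beta)\\
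AM5 & [U,e]K_i\alpha\equiv(\pre(e)\imp\bigwedge_{e\sim_i f}K_i[U,f]\alpha)
\end{array}
\]
\end{definition}

In the language of AMLFI1 we have $\post(e)(p)=p$, and UM1 is the axiom AM1 of \cite{ovd}.

\begin{definition}[Semantics]
A \emph{model} $M=\langle W,\{\sim_i\}_{i\in N},\vartheta\rangle$ consists of a possibly empty set of worlds, admissible relations on it, and a function $\vartheta_w:P\to\{0,\half,1\}$ for each $w\in W$. We extend $\vartheta_w$ to $\lang$ by the truth tables and the clauses
\[
\vartheta_w(K_i\alpha)=\min_{w\sim_i u}\vartheta_u(\alpha),\qquad
\vartheta_w([U,e]\alpha)=\begin{cases}\vartheta'_{(w,e)}(\alpha)&\text{if }\vartheta_w(\pre(e))\neq0,\\ 1&\text{otherwise.}\end{cases}
\]
Here $\vartheta'$ is the valuation of the \emph{update} $M\otimes U$. The worlds of this model are the pairs $(w,f)$ with $\vartheta_w(\pre(f))\neq0$, and
\[(w,f)\sim_i(u,g)\ \text{ iff }\ w\sim_i u\text{ and }f\sim_i g,\qquad \vartheta'_{(w,f)}(p)=\vartheta_w(\post(f)(p)).\]
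We write $\Gamma\vDash\alpha$ if, in every model, each $\vartheta_w$ that designates all of $\Gamma$ designates $\alpha$. A formula $\alpha$ is \emph{valid} if $\emptyset\vDash\alpha$, and \emph{satisfiable} if some $\vartheta_w$ in some model designates it.
\end{definition}

\subsection{Soundness and strong completeness}

\begin{theorem}[Soundness]\label{soundness}
If $\Gamma\vdash\alpha$, then $\Gamma\vDash\alpha$.
\end{theorem}

\begin{proof}
Designation obeys the classical clauses for $\bot,\land,\lor,\imp,K_i,\hK_i$. Hence A1--A9 and the modal axioms of the base are valid for the classical reasons, MP preserves designation, and Nec preserves validity. Axioms A10--A16 are read off the truth tables. The value of a compound formula depends only on the values of its immediate subformulas in the given model and in its updates, which are models too. So replacing a subformula by one that has the same value throughout all models changes no value, and RE preserves validity.

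Consider a reduction axiom at a world $w$. If $\vartheta_w(\pre(e))=0$, both sides have value $1$. Otherwise the antecedent $\pre(e)$ can be dropped. Then UM1 is the definition of $\vartheta'_{(w,e)}(p)$, and AM2--AM4 are the truth tables at $(w,e)$. For AM5,
\[\vartheta'_{(w,e)}(K_i\alpha)=\min_{(w,e)\sim_i(u,f)}\vartheta_u([U,f]\alpha)=\min_{e\sim_i f}\ \min_{w\sim_i u}\vartheta_u([U,f]\alpha)=\min_{e\sim_i f}\vartheta_w(K_i[U,f]\alpha),\]
where the middle step adds only pairs $(u,f)$ outside $M\otimes U$, and these contribute $1$.
\end{proof}

For completeness, we first let actions operate on labels.

\begin{lemma}\label{update}
Let $v$ be a label and $e$ an action of $U$. Define $v^e(\alpha)=v([U,e]\alpha)$.
\begin{enumerate}
\item If $v(\pre(e))=0$, then $v^e(\alpha)=1$ for all $\alpha$.
\item If $v(\pre(e))\neq0$, then $v^e$ is a label, and
\[v^e(p)=v(\post(e)(p)),\qquad v^e(K_i\alpha)=\min_{e\sim_i f}v(K_i[U,f]\alpha).\]
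\end{enumerate}
\end{lemma}

\begin{proof}
By RE, $v^e(\theta)=v^e(\gamma)$ whenever $\vdash\theta\equiv\gamma$.

\textbf{(1)} By AM2, $v^e(\alpha)=v^e(\neg\neg\alpha)=v(\pre(e)\imp\neg[U,e]\neg\alpha)=1$.

\textbf{(2)} Now $v(\pre(e)\imp\beta)=v(\beta)$ for all $\beta$. So UM1 and AM5 are the two equations, and AM2--AM4 say that $v^e$ obeys the truth tables. If $\alpha$ is a theorem, then $\vdash\sneg\alpha\equiv\bot$ by Lemma~\ref{lindenbaum}. Hence $v^e(\sneg\alpha)=v^e(\bot)=0$, that is, $v^e$ designates $\alpha$.
\end{proof}

\begin{definition}[Labelled model]
A \emph{labelled model} is a model with a label $v_w$ for each world $w$, such that $v_w$ and $\vartheta_w$ agree on atoms. It \emph{respects} a formula $K_i\beta$ if
\[v_w(K_i\beta)=\min_{w\sim_i u}v_u(\beta)\qquad\text{for all worlds } w.\]
\end{definition}

For strong completeness it would suffice to consider labelled models that respect every formula $K_i\beta$. To obtain decidability as well, we record which of these formulas are needed.

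\begin{definition}\label{demands}
The finite set $\Phi(\alpha)$ is defined by recursion on $\alpha$:
\[
\begin{array}{l@{\qquad\qquad}l}
\Phi(p)=\emptyset & \Phi(\alpha\land\beta)=\Phi(\alpha)\cup\Phi(\beta)\\
\Phi(\neg\alpha)=\Phi(\inc\alpha)=\Phi(\alpha) & \Phi(K_i\alpha)=\{K_i\alpha\}\cup\Phi(\alpha)
\end{array}
\]
\[\Phi([U,e]\alpha)=\{K_i[U,f]\beta: K_i\beta\in\Phi(\alpha),\ f\in E\}\ \cup\bigcup_{\gamma\text{ a component of }U}\Phi(\gamma).\]
\end{definition}

\begin{lemma}[Truth Lemma]\label{truth}
If a labelled model $M$ respects every member of $\Phi(\alpha)$, then $\vartheta_w(\alpha)=v_w(\alpha)$ for all its worlds $w$.
\end{lemma}

\begin{proof}
We use induction on the construction of $\alpha$, for all labelled models at once.

\textbf{Atoms and connectives.} The functions $\vartheta_w$ and $v_w$ agree on atoms, and both obey the truth tables.

\textbf{Case $K_i\delta$.} By the induction hypothesis, and since $M$ respects $K_i\delta$,
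\[\vartheta_w(K_i\delta)=\min_{w\sim_i u}v_u(\delta)=v_w(K_i\delta).\]

\textbf{Case $[U,e]\delta$.} By the induction hypothesis for the components of $U$, the functions $\vartheta_w$ and $v_w$ agree on every $\pre(f)$ and $\post(f)(p)$. Thus $(w,f)$ is a world of $M\otimes U$ iff $v_w(\pre(f))\neq0$. By Lemma~\ref{update}.2, assigning $v_w^f$ to $(w,f)$ makes $M\otimes U$ a labelled model. It respects each $K_i\beta\in\Phi(\delta)$, because at each of its worlds $(w,f)$,
\begin{align*}
v_w^f(K_i\beta)&=\min_{f\sim_i g}v_w(K_i[U,g]\beta) &&\text{by Lemma~\ref{update}.2,}\\
&=\min_{f\sim_i g}\ \min_{w\sim_i u}v_u^g(\beta) &&\text{as $M$ respects $K_i[U,g]\beta$,}\\
&=\min_{(w,f)\sim_i(u,g)}v_u^g(\beta) &&\text{by Lemma~\ref{update}.1.}
\end{align*}
So the induction hypothesis for $\delta$ applies to $M\otimes U$. If $(w,e)$ is a world of this model, then
\[\vartheta_w([U,e]\delta)=\vartheta'_{(w,e)}(\delta)=v_w^e(\delta)=v_w([U,e]\delta).\]
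If it is not, both $\vartheta_w([U,e]\delta)$ and $v_w([U,e]\delta)$ are $1$, the latter by Lemma~\ref{update}.1.
\end{proof}

\begin{theorem}[Strong Completeness]\label{completeness}
If $\Gamma\vDash\alpha$, then $\Gamma\vdash\alpha$.
\end{theorem}

\begin{proof}
Take all labels as worlds, with the relations $R_i$ and with $\vartheta_v(p)=v(p)$, and label each world by itself. By Lemma~\ref{canonical}, this is a labelled model that respects every formula $K_i\beta$. By Lemma~\ref{truth}, $\vartheta_v=v$ for all $v$. So if $\Gamma\vDash\alpha$, every label that designates all of $\Gamma$ designates $\alpha$, and $\Gamma\vdash\alpha$ by Lemma~\ref{lindenbaum}.
\end{proof}

\subsection{Compactness and decidability}

\begin{corollary}[Compactness]
If $\Gamma\vDash\alpha$, then $\Gamma'\vDash\alpha$ for some finite $\Gamma'\subseteq\Gamma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{completeness} there is a derivation of $\alpha$ from $\Gamma$. Apply Theorem~\ref{soundness} to the finitely many premises that it uses.
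\end{proof}

\begin{theorem}[Decidability]\label{decidability}
A formula $\alpha$ that is not valid has value $0$ at some world of a model with at most $3^{2|\Phi(\alpha)|+1}$ worlds. Consequently, validity and satisfiability are decidable.
\end{theorem}

\begin{proof}
Call two labels \emph{similar} if they agree on $\alpha$, and on $K_i\beta$ and $\beta$ for every $K_i\beta\in\Phi(\alpha)$. Let $W$ consist of one label from each similarity class, so that $|W|\leq3^{2|\Phi(\alpha)|+1}$. By Theorem~\ref{soundness} and Lemma~\ref{lindenbaum}, some member of $W$ gives $\alpha$ the value $0$.

For each agent $i$ and any labels $v,u$, let $vS_iu$ mean that for all $\beta$ with $K_i\beta\in\Phi(\alpha)$,
\[
\begin{array}{ll}
v(K_i\beta)\leq u(\beta) & \text{over K},\\
v(K_i\beta)=u(K_i\beta)\leq\min\{v(\beta),u(\beta)\} & \text{over KB4 and S5}.
\end{array}
\]
This relation depends only on the similarity classes of $v$ and $u$. It contains $R_i$ by Lemma~\ref{canonical}: in the second case, $vR_iu$ implies that $v$ and $u$ have the same $R_i$-successors, and that both are among them. It is also admissible, since the second condition is symmetric and transitive, and over S5 reflexivity is inherited from $R_i$.

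Equip $W$ with the relations $S_i$ and with $\vartheta_v(p)=v(p)$, and label each world by itself. Let $K_i\beta\in\Phi(\alpha)$ and $v\in W$. Then $v(K_i\beta)\leq u(\beta)$ whenever $vS_iu$. If $v(K_i\beta)<1$, Lemma~\ref{canonical} gives an $R_i$-successor of $v$ at which equality holds, and its representative in $W$ is an $S_i$-successor with the same property. So the model respects every member of $\Phi(\alpha)$, and by Lemma~\ref{truth} it refutes $\alpha$.

The bound is computable from $\alpha$. The value of $\alpha$ in a finite model is also computable, and involves only the finitely many atoms occurring in $\alpha$, including those in its update models. A finite search therefore decides validity, and finds a countermodel if there is one. Finally, $\alpha$ is satisfiable iff $\sneg\alpha$ is not valid.
\end{proof}

\subsection{Examples}

The two examples below are not needed for the proof. They concern the axioms as printed in \cite{ovd}, where $\hK_i$ is an abbreviation. The first shows why we add $\mathrm{K}_0$ over the base K.

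\begin{example}\label{needK0}
Over K, the valid formula $\hK_i\bot\imp\bot$ is not derivable in AMLFI1 or UMLFI1 from the remaining axioms and rules. To see this, give each model additional functions $c_i:W\to\{\half,1\}$, and change the clause for $K_i$ to
\[\vartheta_w(K_i\alpha)=\min\bigl(\{c_i(w)\}\cup\{\vartheta_u(\alpha):w\sim_i u\}\bigr).\]
In an update, let $c_i(w,e)$ be $c_i(w)$ if $e$ has a $\sim_i$-successor, and $1$ otherwise. This choice keeps AM5 valid, and the arguments for the other reduction axioms and for RE are unchanged. The condition for designating $K_i\alpha$ is also unchanged, so K and Nec remain sound. Where $c_i(w)=1$, axioms $\mathrm{K}_1$--$\mathrm{K}_3$ hold as before. Where $c_i(w)=\half$, every formula $\hK_i\alpha$ is designated. There $\mathrm{K}_1$ and $\mathrm{K}_2$ hold trivially, and $\mathrm{K}_3$ reduces to the correct $K_i\beta\imp K_i(\alpha\imp\beta)$, but $\mathrm{K}_0$ fails.
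\end{example}

The second shows why RE is already used in Lemma~\ref{canonical}. In \cite{ovd} this rule belongs to the dynamic systems, but is not listed among the rules of the static ones.

\begin{example}
In the language without updates, the valid formula $\neg K_ip\imp\neg K_i\neg\neg p$ is not derivable without RE, over any base. Change the semantics by lowering the value of $K_i\alpha$ from $1$ to $\half$ whenever $\alpha$ does not begin with $\neg$. Designation still obeys the classical clauses for $K_i$ and $\hK_i$, so the static axioms, MP, and Nec remain sound. But in a single reflexive world where $p$ has value $1$, the antecedent has value $\half$ and the consequent has value $0$.
\end{example}

\section{Public announcements}\label{announcements}

In the language of PALFI1, write $[\alpha]\beta$ for $[U,e]\beta$, where $e$ is the only action of $U$ and $\pre(e)=\alpha$. Definition~\ref{reduction} then gives the axioms PA1--PA5 of \cite{ovd}, and Theorems~\ref{soundness}, \ref{completeness}, and~\ref{decidability} apply as they stand. In particular, the composition law, which \cite{ovd} obtains by a further induction, needs only a semantic check.

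\begin{corollary}
$[\alpha][\beta]\gamma\equiv[\alpha\land[\alpha]\beta]\gamma$ is a theorem of PALFI1.
\end{corollary}

\begin{proof}
Up to renaming worlds, an announcement restricts a model to the worlds where the announced formula is designated. A world survives the announcements of $\alpha$ and then $\beta$ iff $\alpha\land[\alpha]\beta$ is designated there. At such a world, both sides evaluate $\gamma$ in the same submodel. At any other world, both sides have value $1$. So the formula is valid, and Theorem~\ref{completeness} applies.
\end{proof}

We do not revisit the separate question, also treated in \cite{ovd}, of replacing RE by this law.

\section{Conclusion}\label{conclusion}

We have proved soundness, strong completeness, compactness, and decidability for AMLFI1, UMLFI1, and PALFI1, over S5 and KB4 with the axioms of \cite{ovd}, and over K with the additional axiom $\mathrm{K}_0$. The reduction axioms were never used to rewrite a formula. They served only to show that labels can be updated along with worlds, after which one induction on subformulas gave both the canonical and the finite countermodels.

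\end{document}
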